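# A saddle-point proof of the minimax rate for stationary policy evaluation in a binary POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the stationary value of a target policy can be estimated from one stationary behavior trajectory of length $T\ge 12$ with minimax mean-squared error of order $T^{-1}$. The model is a partially observed Markov decision process with binary observed states, hidden states and actions, and rewards in $[0,1]$. Both policies are known and use only the observed state. Their action likelihood ratios obey a fixed bound, and both joint-state chains contract total variation by a fixed factor. The rate is due to CausalSmith [2026a], where it is obtained by fitting a four-state model on a grid. We show that the policy value is the value of a bilinear game whose payoff is a $4\times4$ Hankel matrix of weighted reward moments. Substituting empirical moments gives the upper bound without fitting a model. The constants in both bounds improve.

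## 1 Introduction

This paper gives a simpler proof of the fixed binary minimax theorem of CausalSmith [2026a, Theorem 2], which we call the source. The problem is to estimate the long-run mean reward $\theta$ of a target policy from a stationary trajectory of a behavior policy, when one of the two state bits is hidden. Under observed-state randomization, bounded action likelihood ratios and strict contraction, the source proves that for $T\ge12$ the minimax risk lies between $1/(1024T)$ and $B^2(112V+2)/T$. Here $B$ and $V$ are explicit functions of the contraction and overlap bounds. Under the same assumptions we obtain $1/(512T)$ and $14B^2V/T$.

Importance weighting estimates the mean reward $m_k$ after $k$ target-policy transitions. The difficulty is to pass stably from $m_0,\dots,m_6$ to the limit $\theta$. The Cayley–Hamilton theorem supplies a bounded vector $w$, with entries summing to one, such that the Hankel matrix $\mathsf H=(m_{i+j})_{i,j=0}^3$ satisfies $\mathsf Hw=\theta\mathbf 1$. Since $\mathsf H$ is symmetric,
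$$
u^\top \mathsf Hw=\theta=w^\top \mathsf Hu\qquad\text{whenever }\textstyle\sum_i u_i=1 .
$$
Thus either player in the game with payoff $u^\top \mathsf Hu'$ can force the outcome $\theta$ by playing $w$. On a bounded strategy set, the value of a game is Lipschitz in its payoff matrix. The value of the empirical game therefore estimates $\theta$, even when $w$ itself cannot be estimated.

Sections 2 to 6 cover earlier work, the model, the results, their consequences and their limits. The appendices contain complete proofs, which invoke no result of the source.

## 2 Related work

The closest work is the source, whose proof is the only earlier one we know. We keep its seven moments, its constants $B$ and $V$, and its binary testing pair. Lemma 2 condenses its variance calculation. The use of Cayley–Hamilton with a coefficient bound from the roots is also taken from the source, which applies it to a degree-six polynomial attached to two models. Our contribution is the saddle-point formula of Lemma 1, which replaces both that comparison of models and the model fitting.

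The weighted averages are the partial-history importance-weighting estimators of Hu and Wager [2023]. They obtain the slower minimax rate $T^{-2/(2+t_0\zeta)}$ when the hidden alphabet may grow, with $t_0,\zeta$ as in Section 3. The source's theorem ends with a comparison to a lower bound of this order under bounded stationary overlap. It imports that bound without proof from a manuscript on signed-depth reset experiments [CausalSmith, 2026b]. We prove the comparison for an explicit pair modelled on the source's description of those experiments, and claim no novelty for the construction.

Recovering a limit from the normalized coefficients of an annihilating polynomial is classical extrapolation [Shanks, 1955; Cabay and Jackson, 1976]. Scieur et al. [2016] stabilize it by penalizing the weights. Barré et al. [2020] minimize a residual over weights that sum to one and have bounded $\ell_1$ norm, which is the constraint set used here. Ostrovsky et al. [2016] use norm-constrained filters to denoise signals with unknown shift-invariant structure.

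Min–max expressions for policy values appear in Nachum et al. [2019] and Jiang and Huang [2020]. Their setting is fully observed, and their players choose a value function and an occupancy weight from supplied classes. The last line of Lemma 1 is the same kind of sandwich argument. Our lower bounds use Le Cam's two-point method [Tsybakov, 2009, Chapter 2] and the second-moment method for mixtures [Ingster and Suslina, 2003].

## 3 Setup and assumptions

Distributions are row vectors, functions are column vectors, and total variation is half the $\ell_1$ distance. At time $t$ the joint state is $S_t=(X_t,H_t)\in\{0,1\}^2$, the action is $A_t\in\{0,1\}$, and the reward is $Y_t\in[0,1]$. The data are $(X_t,A_t,Y_t)_{t=1}^T$. Put
$$
\mathcal F_t=\sigma(S_1,A_1,Y_1,\dots,S_{t-1},A_{t-1},Y_{t-1},S_t).
$$

An experiment has a reward and transition kernel $K$, a behavior policy $b(a\mid x)$ and a target policy $e(a\mid x)$. For $p\in\{b,e\}$, let $P_p$ be the joint-state transition matrix under $p$ and $d_p$ its stationary law. Let $r(s)$ be the mean reward in state $s$ when the action is drawn from $e$. Fix $t_0>0$ and $\zeta\ge0$, and set $\alpha=\exp(-1/t_0)$ and $L=\exp(\zeta)$.

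**Assumption 1** (Markov kernel). Given $\mathcal F_t$ and $A_t$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$.

**Assumption 2** (Randomization). Given $\mathcal F_t$, the action $A_t$ has law $b(\cdot\mid X_t)$.

**Assumption 3** (Stationary start). $S_1\sim d_b$.

**Assumption 4** (Action overlap). $e(a\mid x)\le L\,b(a\mid x)$ for all $a,x$.

**Assumption 5** (Contraction). For $p\in\{b,e\}$ and all distributions $\mu,\mu'$,
$$
\|\mu P_p-\mu'P_p\|_{\rm TV}\le\alpha\|\mu-\mu'\|_{\rm TV}.
$$

Contraction makes $d_b$ and $d_e$ unique.

**Definition 1** (Class, value and risk). Let $\mathcal M_T$ be the class of binary experiments satisfying Assumptions 1–5. The target value is $\theta=d_er$, and the minimax risk is
$$
R_T=\inf_{\tilde\theta}\ \sup_{M\in\mathcal M_T}\mathbb E_M(\tilde\theta-\theta)^2 .
$$
The infimum is over measurable $[0,1]$-valued functions of the data, which may depend on $b,e,t_0,\zeta$.

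These are the source's $\mathcal M^{(2)}_T(t_0,\zeta)$ and $R^{(2)}_T(t_0,\zeta)$.

## 4 Main results

Throughout,
$$
B=\Big(\frac{1+\alpha}{1-\alpha}\Big)^6,\qquad V=13L^7+\frac2{1-\alpha}.
$$

**Definition 2** (Moments). Let $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$, with $0/0=0$. For $0\le k\le6$, put
$$
m_k=d_bP_e^kr,\qquad \hat m_k=\frac1{T-6}\sum_{t=1}^{T-6}\rho_t\rho_{t+1}\cdots\rho_{t+k}\,Y_{t+k}.
$$

**Definition 3** (Saddle-point estimator). Let
$$
W=\Big\{(u_0,\dots,u_3)\in\mathbb R^4:\ \sum_iu_i=1,\ \sum_i|u_i|\le\sqrt B\Big\}.
$$
For $y=(y_0,\dots,y_6)\in\mathbb R^7$, put
$$
G_y(u,u')=\sum_{i,j=0}^3u_iu'_j\,y_{i+j},\qquad \Phi(y)=\min_{u\in W}\max_{u'\in W}G_y(u,u').
$$
The estimator $\hat\theta$ is $\Phi(\hat m)$ clipped to $[0,1]$.

The set $W$ is compact and nonempty. For $u,u'\in W$, the map $y\mapsto G_y(u,u')$ is $B$-Lipschitz in the maximum norm. Hence so is $\Phi$, and $\hat\theta$ is measurable.

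**Theorem 1** (Risk of the saddle-point estimator). *For $t_0>0$, $\zeta\ge0$, $T\ge7$ and every $M\in\mathcal M_T$,*
$$
\mathbb E_M(\hat\theta-\theta)^2\le\frac{7B^2V}{T-6}.
$$

Two families give the lower bounds. The first is that of the source's Definition 5. The second is needed only for the comparison with growing hidden alphabets.

**Definition 4** (Binary testing family). For $|v|\le1/16$, the experiment $M_v$ has $b=e\equiv1/2$, and $H_1$ is a fair bit. Put $\kappa_h=3/8+h/4$. Given $(S_t,A_t)$, draw independently
$$
Y_t\sim\mathrm{Ber}(\kappa_{H_t}+v),\qquad H_{t+1}\sim\mathrm{Ber}(1/4+A_t/2).
$$
Each $X_t$ is obtained by flipping $H_t$ independently with probability $2/5$.

**Definition 5** (Reset family). For an integer $Q\ge1$ and $|v|<1$, the experiment $N_{Q,v}$ has a constant observed state and rewards in $\{-1,1\}$. Its hidden state consists of a depth $j\in\{0,\dots,Q\}$ and a sign $\sigma\in\{-1,1\}$. Action $1$ has probability $1$ under $e$ and $1/L$ under $b$. The process starts from $d_b$ and evolves as follows, with all new draws independent.

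- The reward is $\sigma$ if $j=Q$, and a new fair sign otherwise.
- With probability $1-\alpha$ the state *resets* to depth $0$, with a new sign of mean $v$.
- Otherwise the depth becomes $\min(j+1,Q)$. The sign is kept if the action is $1$ and $j<Q$, and is replaced by a new fair sign if not.

**Theorem 2** (Fixed binary minimax rate). *Let $t_0>0$, $\zeta\ge0$ and $T\ge12$.*

*(a) The minimax risk satisfies*
$$
\frac1{512\,T}\le R_T\le\frac{14B^2V}{T}.
$$

*(b) Let $v_T=1/(16\sqrt T)$. Both $M_{v_T}$ and $M_{-v_T}$ lie in $\mathcal M_T$ and have $d_e=d_b$, so $d_e\le Cd_b$ for every $C>1$. Every estimator has risk at least $1/(512T)$ in one of them.*

*(c) Suppose also that $\zeta>0$ and $C>1$. Put $\beta=2/(2+t_0\zeta)$ and $q=(C-1)/C$. Then $0<\beta<1$ and $n^{-1}/(n^{-\beta}q^{2(1-\beta)})\to0$ as $n\to\infty$. For integers $n\ge q^{-2}$, let*
$$
Q=Q(n)=\Big\lceil\frac{\log(5nq^2)}{\zeta+2/t_0}\Big\rceil,
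$$
*so that $Q(n)\ge1$ and $Q(n)\asymp\log n$. Both $N_{Q,q}$ and $N_{Q,-q}$ have $2(Q+1)>2$ hidden states, satisfy Assumptions 1–5, and have $d_e\le Cd_b$. Every real-valued estimator based on $n$ periods has, in one of them, risk at least*
$$
\tfrac1{10}\,\alpha^2(1-\alpha)^2q^{2(1-\beta)}\,n^{-\beta}.
$$

Parts (a) and (b) imply every assertion of the source's Theorem 2 about the binary class. Part (c) is its comparison clause, with Definition 5 in place of the experiments it cites.

## 5 Discussion

The source's upper bound has two deterministic stages. The first compares two four-state models through a product of characteristic polynomials, after showing that the eigenvalue one is algebraically simple. The second builds a grid of models, rounds the true model onto it, restores contraction by mixing with a uniform kernel, and tracks the resulting errors through matrix powers. Lemma 1 replaces both stages with one cubic polynomial and one chain of inequalities.

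The source's stability estimate also follows, with the same constant. The proof of Lemma 1 shows that $\Phi$ returns the stationary reward of any $\alpha$-contracting four-state chain from its first seven moments, and $\Phi$ is $B$-Lipschitz.

The estimator is simpler as well. Since $W$ is a polytope, the inner maximum is attained at a vertex. So $\Phi(\hat m)$ is the value of a linear program with five variables and a number of constraints independent of $T$. The source searches a list of $O(T^{19})$ models.

Nothing in Lemmas 1 and 2 is special to four states. With $D\ge2$ joint states and Assumptions 1–5, use $D$ weights of $\ell_1$ norm at most $((1+\alpha)/(1-\alpha))^{D-1}$ and $2D-1$ moments. For $T\ge2D-1$, the same proofs bound the risk by
$$
\frac{2D-1}{T-2D+2}\Big(\frac{1+\alpha}{1-\alpha}\Big)^{4D-4}\Big\{(4D-3)L^{2D-1}+\frac2{1-\alpha}\Big\}.
$$

## 6 Limitations and future work

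The estimator needs the contraction bound $\alpha$, as does the source's. The two bounds match only in their dependence on $T$, and we do not determine the best dependence on $\alpha$ and $L$. Our method returns a value and no fitted model. It therefore bypasses the source's grid estimator and its open problem on fast model fitting, without analyzing either.

We have not seen CausalSmith [2026b], and the source does not define that manuscript's experiments. We do not assert that they coincide with Definition 5. For those particular experiments the comparison remains a citation, as it is in the source.

## Appendices

## A Proofs and verification scope

Three lemmas handle extrapolation, sampling error and testing. Beyond elementary probability, they use only the Cayley–Hamilton theorem and the fact that the spectral radius of a linear map is at most its operator norm. The proofs have not been machine-checked.

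### A.1 The value as a saddle point

**Lemma 1** (Saddle-point bound). *For every $M\in\mathcal M_T$ and $y\in\mathbb R^7$,*
$$
|\Phi(y)-\theta|\le B\max_{0\le k\le6}|y_k-m_k| .
$$

*Proof.* The real row vectors with coordinate sum zero form a three-dimensional space, which $x\mapsto xP_e$ preserves. Each such vector is a multiple of a difference of two distributions. By Assumption 5 the restricted map has $\ell_1$ operator norm at most $\alpha$, so its complex eigenvalues $\lambda_1,\lambda_2,\lambda_3$, counted with multiplicity, have modulus at most $\alpha$. Normalize its characteristic polynomial:
$$
w(z)=\prod_{l=1}^3\frac{z-\lambda_l}{1-\lambda_l}=\sum_{j=0}^3w_jz^j .
$$
The coefficients are real and sum to $w(1)=1$. Also $\sum_j|w_j|\le\prod_l(1+|\lambda_l|)/|1-\lambda_l|\le\sqrt B$. Thus $w=(w_0,\dots,w_3)\in W$.

Cayley–Hamilton gives $(d_b-d_e)\,w(P_e)=0$, that is, $d_b\,w(P_e)=d_e$. Multiplying on the right by $P_e^ir$ gives $\sum_jw_jm_{i+j}=\theta$ for $0\le i\le3$. Hence
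$$
G_m(u,w)=G_m(w,u)=\theta\qquad(u\in W).
$$
Put $\eta=B\max_k|y_k-m_k|$. Then $|G_y-G_m|\le\eta$ on $W\times W$, so
$$
\theta-\eta\le\min_{u\in W}G_y(u,w)\le\Phi(y)\le\max_{u'\in W}G_y(w,u')\le\theta+\eta.\qquad\blacksquare
$$

### A.2 Moments and trajectory dependence

**Lemma 2** (Moment error). *For $T\ge7$, $M\in\mathcal M_T$ and $0\le k\le6$, we have $\mathbb E(\hat m_k-m_k)^2\le V/(T-6)$.*

*Proof.* Let $Z_t=\rho_t\cdots\rho_{t+k}Y_{t+k}$, so $0\le Z_t\le L^7$. For any function $f$ of the joint state, Assumptions 1, 2 and 4 give
$$
\mathbb E[\rho_tY_t\mid\mathcal F_t]=r(S_t),\quad
\mathbb E[\rho_tf(S_{t+1})\mid\mathcal F_t]=(P_ef)(S_t),\quad
\mathbb E[f(S_{t+1})\mid\mathcal F_t]=(P_bf)(S_t).
$$
Conditioning backward from time $t+k$ yields $\mathbb E[Z_t\mid\mathcal F_t]=g(S_t)$, where $g=P_e^kr$ takes values in $[0,1]$. Since $S_t\sim d_b$, we get $\mathbb EZ_t=m_k\le1$. In particular, $\hat m_k$ is unbiased.

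At every lag $h$, $\operatorname{Cov}(Z_t,Z_{t+h})\le L^7\,\mathbb EZ_t\le L^7$. For $h\ge7$, contraction gives
$$
\mathbb E[Z_{t+h}\mid\mathcal F_{t+7}]-m_k=(\delta_{S_{t+7}}-d_b)P_b^{h-7}g\le\alpha^{h-7},
$$
where $\delta_s$ is the point mass at $s$. As $Z_t$ is nonnegative and $\mathcal F_{t+7}$-measurable, $\operatorname{Cov}(Z_t,Z_{t+h})\le\alpha^{h-7}\,\mathbb EZ_t\le\alpha^{h-7}$. Each row of the covariance matrix of $Z_1,\dots,Z_{T-6}$ therefore sums to at most $13L^7+2/(1-\alpha)=V$. ∎

### A.3 The two-point bound

**Lemma 3** (Le Cam's bound). *Let probability laws $\mathbb P_+,\mathbb P_-$ have densities $\Lambda_+,\Lambda_-$ with respect to a probability law $\mathbb P_0$, with $\mathbb E_0\Lambda_\pm^2\le5/4$. For any real numbers $\theta_\pm$ and any real statistic $\tilde\theta$,*
$$
\max_\pm\mathbb E_\pm(\tilde\theta-\theta_\pm)^2\ge(\theta_+-\theta_-)^2/8 .
$$

*Proof.* Cauchy–Schwarz gives $\mathbb E_0|\Lambda_\pm-1|\le1/2$. Hence $\mathbb E_0\min(\Lambda_+,\Lambda_-)=1-\frac12\mathbb E_0|\Lambda_+-\Lambda_-|\ge1/2$. The two squared losses sum pointwise to at least $(\theta_+-\theta_-)^2/2$. Integrating against $\min(\Lambda_+,\Lambda_-)\,d\mathbb P_0$ shows that the two risks sum to at least $(\theta_+-\theta_-)^2/4$. ∎

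## B Proofs of the main results

*Proof of Theorem 1.* Since $\theta\in[0,1]$, clipping does not increase the error. Lemmas 1 and 2 give
$$
\mathbb E(\hat\theta-\theta)^2\le B^2\sum_{k=0}^6\mathbb E(\hat m_k-m_k)^2\le\frac{7B^2V}{T-6}.\qquad\blacksquare
$$

*Proof of Theorem 2(a) and (b).* In $M_v$, averaging over the fair action makes $H_{t+1}$ a fair bit whatever the current state. Every row of $P_b=P_e$ is therefore the law of $S_1$. This gives Assumptions 3 and 5, $d_e=d_b$, and $\theta=1/2+v$. Assumptions 1, 2 and 4 hold by construction.

Both values of $h$ have $\kappa_h(1-\kappa_h)=15/64$. The density of the full trajectory, hidden states included, under $M_v$ relative to $M_0$ is thus
$$
\Lambda_v=\prod_{t=1}^T\Big\{1+\tfrac{64}{15}\,v\,(Y_t-\kappa_{H_t})\Big\}.
$$
Under $M_0$, the $t$-th factor has conditional second moment $1+\frac{64}{15}v^2$ given $\mathcal F_t$. For $v=\pm v_T$ this yields $\mathbb E_0\Lambda_v^2=(1+\frac1{60T})^T\le\exp(1/60)<5/4$. Lemma 3 bounds the larger risk below by $(2v_T)^2/8=1/(512T)$.

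This proves (b) and the lower bound in (a). The upper bound follows from Theorem 1 and $T-6\ge T/2$. ∎

*Proof of Theorem 2(c).* The claims about $\beta$, the limit and the size of $Q$ follow from their formulas. Let $v=\pm q$.

1. *Assumptions.* Assumptions 1–4 hold by construction. All rows of $P_b$ and $P_e$ share a reset component of mass $1-\alpha$, which gives Assumption 5. Realize the stationary process under either policy on all integer times, using independent actions and independent indicators $\xi_t$ of a reset between $t$ and $t+1$.

   The depth depends only on the resets, so its law is the same under both policies. Given the resets and actions, the current sign has mean $0$ or $v$. Under either policy, the probability of sign $\sigma$ given the depth therefore lies between $1/2$ and $(1+\sigma v)/2$. Hence $d_e/d_b\le\max\{1+q,\,1/(1-q)\}=C$.

2. *Rewards.* Put
$$
I_t=\xi_{t-Q-1}\prod_{i=t-Q}^{t-1}(1-\xi_i),\qquad J_t=\prod_{i=t-Q}^{t-1}A_i .
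$$
The reward $Y_t$ is a sign drawn at a reset exactly when $I_tJ_t=1$, and is a fair sign otherwise. No sign is paid twice, because a sign at depth $Q$ is always replaced. Given the resets and actions, the rewards are therefore independent with means $vI_tJ_t$. Under $e$ we have $J_t=1$, so $\theta=v(1-\alpha)\alpha^Q$.

3. *Second moment.* Work under $b$ and reveal all actions, including those before time $1$. Relative to $N_{Q,0}$, the actions and $Y_1,\dots,Y_n$ have density $\Lambda_v=\mathbb E_\xi\prod_{t=1}^n(1+vI_tJ_tY_t)$, where only the resets are averaged. Let $I'$ be an independent copy of $I$. Squaring and averaging over the rewards, which are independent fair signs in $N_{Q,0}$, gives
$$
\mathbb E_0\Lambda_v^2=\mathbb E\prod_{t=1}^n(1+q^2I_tI'_tJ_t)=\sum_{U\subseteq\{1,\dots,n\}}q^{2|U|}\,\mathbb E\prod_{t\in U}I_tI'_tJ_t .
$$
If two elements $t<t'$ of $U$ satisfy $t'-t\le Q$, then $I_tI_{t'}=0$. Otherwise the factors depend on disjoint time blocks and are independent, each with mean $(1-\alpha)^2\alpha^{2Q}L^{-Q}$. By the choice of $Q$, this mean is at most $(\alpha^2/L)^Q\le1/(5nq^2)$. Thus $\mathbb E_0\Lambda_v^2\le(1+\frac1{5n})^n\le\exp(1/5)<5/4$.

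4. *Conclusion.* Lemma 3 bounds the larger risk below by $\frac12q^2(1-\alpha)^2\alpha^{2Q}$. Since $Q\le1+\log(5nq^2)/(\zeta+2/t_0)$,
$$
\alpha^{2Q}\ge\alpha^2(5nq^2)^{-\beta}\ge\tfrac15\alpha^2(nq^2)^{-\beta},
$$
which gives the stated bound. ∎

## References

Barré, M., Taylor, A., and d'Aspremont, A. (2020). Convergence of constrained Anderson acceleration. arXiv:2010.15482.

Cabay, S. and Jackson, L. W. (1976). A polynomial extrapolation method for finding limits and antilimits of vector sequences. *SIAM Journal on Numerical Analysis* 13, 734–752.

CausalSmith (2026a). Working paper on the minimax rate for stationary policy evaluation with binary hidden states. https://causalsmith.org/papers/stat_pomdp_binaryhidden_rate_v1.

CausalSmith (2026b). Manuscript CSWP-2026-021, as cited in CausalSmith (2026a).

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51, 1561–1585.

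Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. arXiv:2002.02081.

Nachum, O., Dai, B., Kostrikov, I., Chow, Y., Li, L., and Schuurmans, D. (2019). AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074.

Ostrovsky, D., Harchaoui, Z., Juditsky, A., and Nemirovski, A. (2016). Structure-blind signal recovery. arXiv:1607.05712.

Scieur, D., d'Aspremont, A., and Bach, F. (2016). Regularized nonlinear acceleration. arXiv:1606.04133.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *Journal of Mathematics and Physics* 34, 1–42.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
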